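\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eq}{\mathrm{eq}}

\begin{document}

\title{Probabilistic Loveland Sets and Natural Proofs\\ Below Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Hugel} used the immunity of Loveland sets to rule out natural proofs
against advice complexity classes. For truth tables of length $N=2^n$ and
density at most $1/2$, those classes need time $\Omega(2^N)$, the cost of an
exhaustive search.

We avoid this search when the property is decidable in sublinear space and the
class may use bounded-error randomness. As in Hugel's theorem, there is no
hardness assumption, the property need only be dense at infinitely many lengths,
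and the class receives $\omega(1)$ more advice bits than the property.
\begin{enumerate}
\item No property of density $2^{-o(N)}$ decidable in space $o(N)$, or in
multitape time $o(N^2/\log N)$, is useful against probabilistic time
$2^{\varepsilon N}$, for any $\varepsilon>0$.
\item For space $O(N^{1/3})$ and density $N^{-O(1)}$, the time bound drops to
$2^{O(N^{2/3}\log^{1/3}N)}$.
\end{enumerate}
Both results come from a pseudodeterministic algorithm that finds a canonical
word in any dense set accepted by a small branching program.
\end{abstract}

\section{Introduction}

Resource-bounded Kolmogorov complexity asks for a short program that produces a
word quickly. In the variant of \citet{Loveland}, the program returns one
requested bit of the word. Every nonempty decidable set of $N$-bit words has a
member with a short program, namely its first member. Running this program may,
however, require testing most of $\{0,1\}^N$.

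\citet{Hugel} applied this observation to the natural properties of
\citet{RR}. Suppose that a property of truth tables of length $N=2^n$ is
decidable in time $t'$ with advice $f-\omega(1)$, and has density $\delta$ at
infinitely many lengths. His Theorem~8 shows that the property is not useful
against a class with advice $f$, enough space, and time somewhat above
$\rho t'$, where $\rho=(1-\delta)2^N+1$. The factor $\rho$ comes from exhaustive
search. His conclusion notes that the argument relativizes, and doubts that the
search can be avoided.

Faster searches have since been found among the \emph{pseudodeterministic}
algorithms of \citet{GG}, which are randomized but return one fixed answer with
high probability. Consider a set in $P$ with inverse polynomial density at every
length. \citet{OS} construct members of it in subexponential time, \citet{LOS}
in polynomial time with advice $N^{\varepsilon}$, and \citet{CLORS} in polynomial
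time without advice. These algorithms succeed only at infinitely many lengths,
and their proofs use the density of the set at several different lengths. They
therefore do not apply under Hugel's hypothesis, where the dense lengths may be
isolated. \citet{CLORS} point out that a subexponential construction at all
lengths is open. At a single length, a pseudodeterministic algorithm that only
tests membership needs $\Omega(2^{N/2})$ tests \citep{GIPS}. In another
direction, \citet{LSTU} give an unconditional barrier against constant-depth
circuit classes, but only for properties in $AC^0$.

Here we break the exhaustive-search bound at every dense length, for properties
decidable in small space. The property may reread its input freely.
\begin{enumerate}
\item Suppose that a branching program of size $2^s$ accepts at least a fraction
$2^{-d}$ of $\{0,1\}^N$, with $\log N\le s,d\le N$. Then a canonical accepted
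word can be found in probabilistic time
\[
2^{O(\sqrt{Ns}+N^{2/3}d^{1/3})}
\]
(Propositions \ref{prop:search} and \ref{prop:immune}).
\item For properties decidable in space $O(s)$, this quantity replaces
$\rho t'$ in Hugel's theorem, the target class being probabilistic
(Theorem~\ref{thm:main}). For space $o(N)$ or time $o(N^2/\log N)$, and density
$2^{-o(N)}$, any bound $2^{\varepsilon N}$ suffices (Theorem~\ref{thm:eps}).
\end{enumerate}
For space $O(\sqrt N)$ and density between $2^{-o(N)}$ and $1/2$, the language
obtained in Theorem~\ref{thm:eps} also lies in Hugel's deterministic class. For
these properties our statement implies his (Remark~\ref{rem:compare}). We do not
cover arbitrary polynomial-time properties.

The proof uses a principle from \citet{IW}, \citet{TV} and \citet{CT}: a
low-degree polynomial either generates a member of the dense set or can be
learned. Our generator is that of \citet{TZS}, and our learning procedure adapts
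the two interleaved curves of \citet{SU}. Our contribution is a recursion that
stays at one length. If many generated words belong to the set, sampling detects
this. If few do, their positions have a short nonzero syndrome, as in an expander
code \citep{SS}. We write this syndrome as a polynomial in fewer variables and
recurse on it. A binary search makes the final answer independent of which
polynomials happened to be learned.

\section{Connection between Probabilistic Loveland Sets and Advice Classes}

\subsection{Framework}

Let $\Sigma=\{0,1\}$, let $l(x)$ be the length of $x$, and let
$\langle w,x\rangle=1^{l(w)}0wx$. Logarithms are binary. Machines have a
read-only input tape and several work tapes.

\paragraph{Probabilistic Loveland Sets.}
Fix a universal probabilistic machine $U$ with polynomial simulation overhead.
A word $x$ of length $N$ belongs to $rKD[k,t]$ if there is a program of length
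at most $k$ with which $U$, given $N$ and any $i<N$, halts within $t$ steps and
returns $x[i]$ with probability at least $2/3$. This is a bitwise form of the
randomized Kolmogorov complexity of \citet{Oliveira} and \citet{LOS}.

\paragraph{Advice Complexity Classes.}
In a class $\mathcal C/f$, the machine decides $x$ from $\langle w,x\rangle$,
where $w$ depends only on $l(x)$ and has length at most $f(l(x))$. We measure
resources against $l(x)$, as Hugel recommends in his conclusion. For
$BPTIME(t)/f$, the time and error bounds are required only with the correct
advice, as in the work of \citet{TV}.

\paragraph{Characteristic Words.}
For a language $L$, we write $L_n$ for its truth table on $\Sigma^n$. This is a
word of length $N=2^n$.

\subsection{Connection Lemma}

\begin{lem}\label{lem:connection}
Let $t(n)\ge2^n$.
\begin{enumerate}
\item If $L\in BPTIME(t)/f$, then $L_n\in rKD[f(n)+O(1),t(n)^{O(1)}]$.
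\item Suppose that for each $n$ in a set $I$ we have a word
$x_n\in rKD[f(n)-1,t(n)]$ of length $2^n$. Define $L$ by $L_n=x_n$ for $n\in I$
and $L_n=0^{2^n}$ otherwise. Then $L\in BPTIME(t)/f$.
\end{enumerate}
\end{lem}
\begin{proof}
For the first item, the program consists of the machine and its advice. For the
second, the advice is empty when $n\notin I$, and the machine then rejects.
Otherwise the advice is $1$ followed by the program of $x_n$, and the machine
asks $U$ for the bit indexed by its input.
\end{proof}

\section{Canonical Words of Dense Sets}

Throughout this section, $N$ is large and $A\subseteq\Sigma^N$ is accepted by a
deterministic acyclic branching program with $S$ nodes. We are also given
integers $d$ and $\lambda$ such that
\begin{equation}\label{eq:hyp}
|A|\ge2^{N-d},\qquad d\ge\log N,\qquad
\max\{\log S,(Nd^2)^{1/3}\}\le\lambda\le N/49.
\end{equation}

\subsection{Tables and Patches}

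\paragraph{Parameters.}
Let $p$ be the least prime above $2^{40\lambda}$, and put
\[
\mu=4^d,\qquad c=\lceil\sqrt{N/\lambda}\,\rceil,\qquad q=p^c,\qquad
h=\lfloor p/\mu^9\rfloor,\qquad \kappa=2hc\,q/p.
\]
By \eqref{eq:hyp} we have $c\ge7$ and $cd\le2\lambda$. It follows that
\[
c^2\le N,\quad N^2\le\mu,\quad p\ge\max\{S^{40},\mu^{10c}\},\quad
40N\le c\log q\le164N,
\]
and that $N\le h\le p/(4c^2)$ and $q=2^{O(\sqrt{N\lambda})}$.

A computation is \emph{efficient} if its time is polynomial in $q$ and in the
size of the circuits it receives. A circuit is \emph{small} if its size is
$q^{O(1)}$. All these exponents are absolute. A randomized procedure is
\emph{reliable} if it violates its specification with probability at most
$q^{O(1)}2^{-q}$.

\paragraph{Digits.}
Let $\F=\F_q$ be defined by the first monic irreducible polynomial of degree $c$
over $\F_p$, with power basis $\omega_1,\dots,\omega_c$. The coordinates of an
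element in this basis are its \emph{digits}, which we also read as integers in
$[0,p)$. A point of $\F^D$ has $cD$ digits. The corresponding $cD$ unit vectors
are called \emph{directions}. For $\theta\in\F^k$, let $\eq_\theta$ be the
indicator of $\theta$, written as a polynomial over $\F_p$ of degree less than
$p$ in each digit.

\begin{lem}\label{lem:extension}
Let $P\in\F_p[Y_1,\dots,Y_m]$ have total degree less than $p$, where $m\le c^2$.
The value of $P$ at any point of $\F^m$ can be computed efficiently from $q$ of
its values on $\F_p^m$.
\end{lem}
\begin{proof}
Write the point as $\sum_k\omega_k\xi_k$ with $\xi_k\in\F_p^m$. The polynomial
$P(\sum_kt_k\xi_k)$ in $t_1,\dots,t_c$ has degree less than $p$. Interpolate it
from its values on $\F_p^c$, and evaluate it at $(\omega_1,\dots,\omega_c)$.
\end{proof}

\paragraph{Tables and Windows.}
A \emph{table} of dimension $D$ is a function $T:\F^D\to\F$ given by a polynomial
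of degree at most $\kappa$ in each variable. Encode the elements of $\F$
injectively by words of length $\lceil\log q\rceil$. For $y$ of that length, let
$\varphi_y(v)$ be the inner product modulo $2$ of $y$ with the encoding of $v$.
The \emph{windows} of $T$ are the $N$-bit words
\[
\bigl(\varphi_y(T(z)),\ \varphi_y(T(z+e)),\ \dots,\ \varphi_y(T(z+(N-1)e))\bigr),
\]
for all $z\in\F^D$, all directions $e$ and all $y$.

\paragraph{Patches.}
Lemma~\ref{lem:extension} does not apply to the digits of a general table,
because their degree is too high. We therefore cut tables into pieces of low
degree.

Let $B\subseteq\F$ be the set of elements whose digits are all multiples of $h$.
The \emph{box} of $b\in B$ consists of the sums of $b$ and an element whose
digits all lie in $[0,2h)$. For a function $u:\F\to\F$, let $E_bu$ be the unique
polynomial in the $c$ digits, with coefficients in $\F$ and degree less than $2h$
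in each digit, that agrees with $u$ on this box. Each value of $E_bu$ is an
efficiently computable linear combination of at most $q$ values of $u$.

For a table $T$ of dimension $D$ and $\beta\in B^i$ with $0\le i\le D$, let
$T^\beta$ be obtained by applying $E_{\beta_k}$ in the $k$th variable for each
$k\le i$. We call $T^\beta$ a \emph{hybrid} of $T$, and a \emph{patch} of $T$
when $i=D$. Finally, let $V\subseteq\F$ be the set of elements whose last four
digits are zero.

\begin{lem}\label{lem:patches}
Let $T$ be a table of dimension $D\le c$.
\begin{enumerate}
\item Every hybrid of $T$ is a table, and $T$ has at most $q$ patches. Each digit
of a patch is a polynomial over $\F_p$, of total degree at most $p/2$, in the
digits of the argument.
\item Every window of a hybrid is a window of a patch.
\item Given circuits for the patches, one can decide efficiently and reliably
whether $T$ vanishes on $V^D$.
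\end{enumerate}
\end{lem}
\begin{proof}
\begin{enumerate}
\item A digit is an $\F_p$-linear function on $\F$, hence a univariate polynomial
of degree at most $q/p$. So $E_bu$ has univariate degree at most $2hcq/p=\kappa$.
Taking linear combinations does not raise the degree in the other variables.
There are at most $\lceil p/h\rceil^{cD}\le\mu^{10c^2}\le q$ patches. Their total
degree in the digits is less than $2hcD\le p/2$.

\item Consider a window of $T^\beta$ starting at $z$, where $\beta\in B^i$.
Extend $\beta$ to $\beta'\in B^D$ by rounding the digits of $z_{i+1},\dots,z_D$
down to multiples of $h$. Then $T^{\beta'}$ agrees with $T^\beta$ wherever the
last $D-i$ coordinates lie in their boxes. Since $N\le h$, this includes all the
points of the window.

\item Take $\beta\in(B\cap V)^D$. On $V^D$, the patch $T^\beta$ is a polynomial
of degree less than $2h$ in each remaining digit. It agrees with $T$ on a grid of
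side $2h$ in these digits, and these grids cover $V^D$. Hence $T$ vanishes on
$V^D$ if and only if all these patches do. By the Schwartz--Zippel lemma, a patch
that does not vanish on $V^D$ is nonzero on at least half of it. Test each patch
at $q$ random points.\qedhere
\end{enumerate}
\end{proof}

\subsection{Learning}

We use the list decoding theorem of \citet{Sudan} in the following form. Given at
most $m$ points of $\F^2$ and $k\ge1$, at most $\sqrt{m/k}$ polynomials of degree
at most $k$ pass through more than $2\sqrt{km}$ of the points. They can be listed
in time polynomial in $m$, $k$ and $q$.

\begin{lem}\label{lem:learn}
There is an efficient and reliable procedure that, given a circuit for a table
$T$ of dimension $D\le c$, either fails or returns a small circuit computing $T$
everywhere. It does not fail if no window of $T$ belongs to $A$. The size bound
on the returned circuit is independent of the given circuit.
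\end{lem}
\begin{proof}
We first describe a trial that always returns a small circuit. If no window of
$T$ is in $A$, this circuit computes $T$ with probability at least $1/(2q)$. We
assume that no window is in $A$ while analysing the trial.

\emph{Prediction.} We use the hybrid argument of \citet{Yao}. Fix a direction
$e$, and take a window with random $z$ and $y$. Let $\alpha_j$ be the probability
that its first $j$ bits, followed by $N-j$ random bits, form a word of $A$. Then
$\alpha_0\ge2^{-d}$ and $\alpha_N=0$.

Choose $j<N$ and a suffix of length $N-j$ at random. Given the first $j$ bits of
a window, predict the next one as follows: return the first bit of the suffix,
complemented if the completed word is in $A$. For fixed $j$, this is correct with
probability $1/2+\alpha_j-\alpha_{j+1}$. The average advantage over $1/2$ is thus
at least $2^{-d}/N\ge1/\mu$. So with probability at least $1/\mu$, the chosen $j$
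and suffix give advantage at least $1/(2\mu)$. We choose them independently for
each direction. All the choices are successful with probability at least
$\mu^{-c^2}\ge1/q$, and we assume this from now on.

From the values $T(z-e),\dots,T(z-(N-1)e)$, the predictor gives a guess for
$\varphi_y(T(z))$ for every $y$. The \emph{shortlist} of $(z,e)$ is the set of
$v\in\F$ such that $\varphi_y(v)$ equals the guess for a fraction at least
$1/2+1/(4\mu)$ of the $y$. By Parseval's identity it has at most $4\mu^2$
elements. Call $z$ \emph{good} for $e$ if this shortlist contains $T(z)$. By
averaging, a fraction at least $1/(2\mu)$ of the points are good for $e$.

\emph{Two curves.} Put $r=400N$. Choose uniformly at random disjoint $r$-element
subsets $I_e$ of $\F$, one for each direction $e$ and one for $e=0$. Let
$J:\F\to\F^D$ be the polynomial map of degree less than $r(cD+1)$ that equals $e$
on each $I_e$. Independently, choose a uniformly random polynomial map $C_0$ with
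the same degree bound, and put $C_1=C_0+J$. Each of $C_0$ and $C_1$, taken alone,
is uniform and independent of the sets $I_e$.

For $b\in\{0,1\}$ and $v\in\F^D$, let
\[
u_{b,v}(t)=T(C_b(t)+v).
\]
This polynomial has degree at most $c\kappa r(c^2+1)\le k$, where
$k=\lfloor q/\mu^6\rfloor$. By the choice of $J$,
\begin{equation}\label{eq:cross}
u_{0,v}=u_{1,v-e}\ \text{ on }I_e,\qquad u_{1,v}=u_{0,v}\ \text{ on }I_0.
\end{equation}

Suppose that we know the pairs $(u_{0,v'},u_{1,v'})$ for
$v'=v-e,\dots,v-(N-1)e$. A \emph{step} computes the pair at $v$ as follows. For
each $b$, form the shortlists of $(C_b(t)+v,e)$ for all $t$. This gives at most
$4\mu^2q$ points of $\F^2$. List the polynomials of degree at most $k$ through at
least $q/(4\mu)$ of them. Sudan's theorem applies, since
$2\sqrt{4k\mu^2q}\le4q/\mu^2<q/(4\mu)$, and gives at most $q$ polynomials. Select
$u_{0,v}$ from its list by the first relation in \eqref{eq:cross}. Then select
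$u_{1,v}$ by the second.

Fix $b$, $v$ and $e$, and suppose that the earlier pairs are correct. The step
can go wrong in two ways.
\begin{itemize}
\item The polynomial $u_{b,v}$ may be missing from the list. Then fewer than
$q/(4\mu)$ of the points $C_b(t)+v$ are good for $e$. These points are uniform
and $r$-wise independent. The number of good ones has mean at least $q/(2\mu)$.
Its $r$th central moment equals that of a sum of independent indicators, and so
is at most $(rq)^{r/2}$. The probability of this event is therefore at most
$(16r\mu^2/q)^{r/2}\le2^{-r}$.
\item Another member of the list may agree with $u_{b,v}$ on the set used for
selection. The list computed from the true earlier values depends only on $C_b$,
so it is independent of that set. Two distinct polynomials of degree at most $k$
agree on at most half of $\F$. The probability of this event is therefore at most
$q2^{-r}$.
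\end{itemize}
A union bound over all $b$, $v$ and $e$ gives at most $q^{c+3}2^{-r}<1/2$. With
probability at least $1/2$, then, every possible step is correct.

\emph{The circuit.} Using the given circuit, compute the pairs at all $v$ whose
digits lie in $[0,N)$. There are $N^{cD}\le q$ such $v$. Store these pairs, the
predictors, the curves and the sets $I_e$.

To evaluate $T(z)$, put $v^*=z-C_0(0)$ and treat the digits in order. Before
digit $i$ is treated, we know the pairs at all $v$ whose first $i-1$ digits are
those of $v^*$ and whose other digits lie in $[0,N)$. For each setting of the
digits after $i$, take at most $p$ steps in direction $i$ to reach the $i$th
digit of $v^*$. After at most $c^2pq$ steps in all, we know
$u_{0,v^*}(0)=T(z)$. This computation is a small circuit, and it makes no use of
the given one. The trial is complete.

\emph{Verification.} We no longer assume anything about the windows. Run $q^3$
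trials, and compare each resulting circuit with $T$ at $q^2$ random points. Fail
if none passes. If no window is in $A$, failure has probability at most
$\exp(-q^2/2)$. In every case, a circuit that errs on more than $1/100$ of the
points passes with probability at most $\exp(-q^2/100)$.

Take a circuit that passes, and apply the usual self-correction \citep{GS}. Store
$q^2$ random vectors $w\in\F^D$. On input $z$, decode the values of the circuit
at $z+tw$, $t\ne0$, as a Reed--Solomon word of degree at most $c\kappa\le q/4$.
Evaluate the decoded polynomial at $0$, and take the majority over $w$. For fixed
$z$, Markov's inequality shows that each line has at most $q/10$ errors with
probability at least $9/10$. Such a line yields $T(z)$. By Chernoff's bound and a
union bound over $z$, the corrected circuit is right everywhere, except with
probability $\exp(-\Omega(q^2))$.
\end{proof}

Call a table \emph{clear} if no window of any of its patches belongs to $A$.

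\begin{lem}\label{lem:learnpatches}
There is an efficient and reliable procedure that, given a circuit for a table
$T$ of dimension $D\le c$, either fails or returns small circuits for all the
patches of $T$. It does not fail if $T$ is clear. The size bound on the returned
circuits is independent of the given circuit.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:learn} to the hybrids $T^\beta$, in order of increasing
length of $\beta$, starting with $T$ itself. A circuit for $T^{(\beta,b)}$ is
built from at most $q$ copies of the circuit learned for $T^\beta$, and is then
replaced by its own learned circuit. There are at most $(c+1)q$ hybrids. If $T$
is clear, none of them has a window in $A$, by Lemma~\ref{lem:patches}.
\end{proof}

\subsection{Syndromes}

We arithmetize the branching program. Give its sinks the values $0$ and $1$. To a
node that reads $x_i$ and whose successors have polynomials $P_0$ and $P_1$, give
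the polynomial $(1-x_i)P_0+x_iP_1$. The polynomial $\hat A$ at the start node has
coefficients in $\F_p$ and degree at most $S$. It equals the indicator of $A$ on
$\Sigma^N$, and it can be evaluated efficiently on $\F^N$.

A \emph{list of rank $D$} is a map $X:\F^{D+3}\to\Sigma^N$. We number its
positions $1,\dots,q^{D+3}$ in the lexicographic order of their digits. A
\emph{hit} is a position whose entry belongs to $A$. A \emph{presentation} of $X$
is a tuple $\hat X$ of $N$ polynomials over $\F_p$, of degree at most $cp^2$,
which map the digits of each position to the bits of its entry. To
\emph{evaluate} $\hat X$ means to compute it at an arbitrary point of
$\F^{c(D+3)}$.

We need the following result of \citet[Theorem~3.3]{GUV}. Let $G$ be irreducible
of degree $\nu$ over $\F$, and let $H,m\ge1$. For a polynomial $P$ of degree less
than $\nu$ and for $\theta\in\F$, put
\[
\pi_\theta(P)=\bigl((P^{H^k}\bmod G)(\theta)\bigr)_{0\le k<m}\in\F^m.
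\]
If $Z$ is a set of at most $H^m$ such polynomials, then the pairs
$(\theta,\pi_\theta(P))$, for $\theta\in\F$ and $P\in Z$, take at least
$(q-(\nu-1)(H-1)m)|Z|$ distinct values.

\begin{lem}\label{lem:syndrome}
Let $7\le D\le c$, let $\hat X$ present a list of rank $D$, and let $j$ be a
position. Let $Z$ be the set of hits up to and including $j$. There is a table
$Q$ of dimension $D-1$, determined by $\hat X$ and $j$, with the following
properties.
\begin{enumerate}
\item Each value of $Q$ can be computed deterministically and efficiently from
$q^{O(1)}$ evaluations of $\hat X$.
\item If $Z$ is empty, then $Q$ vanishes on $V^{D-1}$.
\item If $0<|Z|\le q^{D-7}$, then $Q$ does not vanish on $V^{D-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
The indicator of the positions $i\le j$ is
\[
\Lambda_j(i)=\prod_k[i_k=j_k]+\sum_k[i_k<j_k]\prod_{k'<k}[i_{k'}=j_{k'}],
\]
where subscripts denote digits and each bracket is a univariate polynomial of
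degree less than $p$. Hence $\chi=\Lambda_j\cdot\hat A(\hat X)$ is the indicator
of $Z$. Its degree is at most $c(c+3)p+Scp^2\le p^3$.

Let $\nu$ be the least prime above $c+3$, and let $G$ be the first monic
irreducible polynomial of degree $\nu$ over $\F_p$. Exhaustive search finds $G$
efficiently, since $\nu\le2c+6$. It remains irreducible over $\F$, since $\nu$
and $c$ are coprime. View positions as polynomials over $\F$ of degree less than
$D+3$, and take $H=q/p$ and $m=D-6$.

Because $H$ is a power of $p$, each $\pi_\theta:\F^{D+3}\to\F^m$ is
$\F_p$-linear. Its kernel has at least $q^9$ elements. By a fixed Gaussian
elimination procedure, choose an $\F_p$-subspace $K_\theta$ of the kernel with
exactly $q^9$ elements, and an $\F_p$-linear map $\iota_\theta$ from $\F^m$ onto
a complement of $K_\theta$. Define
\[
\sigma(\theta,w)=\sum_{\theta'\in\F}\eq_{\theta'}(\theta)
\sum_{v\in K_{\theta'}}\chi(\iota_{\theta'}(w)+v).
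\]
This is a polynomial over $\F_p$, of degree at most $2p^3$, in the $c(D-5)$
digits of $(\theta,w)$. If $Z$ is empty, it vanishes whenever these digits lie in
$\F_p$.

Suppose that $0<|Z|\le q^{D-7}$. Since $m\le c$, we have $H^m\ge q^{m-1}\ge|Z|$.
Since $\nu m<p/2$, the $q|Z|$ pairs $(\theta,\pi_\theta(i))$ with $i\in Z$ take
more than $q|Z|/2$ values. One value is therefore taken exactly once. For the
corresponding $\theta$, some coset of $K_\theta$ contains exactly one element of
$Z$. So $\sigma$ takes the value $1$ at a point with digits in $\F_p$.

It remains to turn $\sigma$ into a table. Let $\psi:\F\to\F^{c-4}$ be the
polynomial map of degree less than $|V|=q/p^4$ that sends each element of $V$ to
its first $c-4$ digits. We have $(D-1)(c-4)\ge c(D-5)$, because $D-1\le c$. So we
may put
\[
Q(z_1,\dots,z_{D-1})=\sigma\bigl(\psi(z_1),\dots,\psi(z_{D-1})\bigr),
\]
discarding surplus coordinates. The degree of $Q$ in each variable is at most
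$2p^3q/p^4\le\kappa$. As $z$ ranges over $V^{D-1}$, the argument of $\sigma$
ranges over all of $\F_p^{c(D-5)}$. This proves items 2 and 3. Item 1 holds
because the sum defining $\sigma$ has $q^{10}$ terms.
\end{proof}

\subsection{Search}

\paragraph{The List of a Table.}
Let $R$ be a table of dimension $D$, with $6\le D\le c-1$. Its \emph{slices} are
the tables $R_a(z)=R(z,a)$ of dimension $D-1$, for $a\in\F$. A window of a patch
of $R_a$ is specified by a starting point $z\in\F^{D-1}$ and a triple
$(\beta,e,y)$. There are at most $2c^2q^2\le q^3$ triples. Let $\tau\in\F^3$ run
through them cyclically.

The list $X_R$ has, at position $(a,\tau,z)$, the window of $R_a^\beta$ specified
by $z$ and $\tau$. It has rank $D$, and its entries are grouped by slices. For
$a\in\F$, replace by $0^N$ the entries of all slices after $a$. The resulting
list has a presentation $\hat X_{R,a}$ whose $i$th polynomial, for $0\le i<N$, is
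\begin{equation}\label{eq:presentation}
\sum_{a'\le a}\ \sum_{\tau\in\F^3}\eq_{(a',\tau)}\cdot
\varphi_y\bigl(R_{a'}^\beta(z+ie)\bigr).
\end{equation}
Here $(\beta,e,y)$ is the triple of $\tau$, the digits of $R_{a'}^\beta$ are the
polynomials of Lemma~\ref{lem:patches}, and $\varphi_y$ is written as a
polynomial of degree less than $p$ in each of $c$ digits. The degree of
\eqref{eq:presentation} is at most $4cp+cp^2/2\le cp^2$.

We record two facts.
\begin{itemize}
\item[(F1)] Given circuits for the patches of the slices up to $a$, we can
evaluate $\hat X_{R,a}$ efficiently. Indeed, Lemma~\ref{lem:extension} applies to
each digit of each patch, and $\varphi_y$ has at most $q$ monomials.
\item[(F2)] If $X_R$ has no hit, then from a circuit for $R$ we can efficiently
and reliably obtain small circuits for its patches. Indeed, all the slices are
clear, so Lemma~\ref{lem:learnpatches} gives their patches. A value of a patch of
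$R$ is a linear combination of at most $q$ values of those.
\end{itemize}

\paragraph{The Canonical Word.}
We define $\Phi(R)\in A\cup\{\bot\}$ by induction on $D$, in such a way that
\begin{equation}\label{eq:invariant}
\Phi(R)=\bot\quad\Longrightarrow\quad X_R\text{ has no hit.}
\end{equation}
The definition involves no randomness. If $D=6$, let $\Phi(R)$ be the first entry
of $X_R$ that belongs to $A$, or $\bot$ if there is none.

Let $D\ge7$. For a position $j$, let $a(j)$ be its slice, and let $Q_j$ be the
table given by Lemma~\ref{lem:syndrome} for $\hat X_{R,a(j)}$ and $j$. Both
$R_{a(j)}$ and $Q_j$ have dimension $D-1$. Call $j$ \emph{marked} if at least one
of the following holds:
\begin{enumerate}
\item[(i)] $X_R$ has a hit at some position $i\le j$;
\item[(ii)] $\Phi(R_{a(j)})\ne\bot$;
\item[(iii)] $\Phi(Q_j)\ne\bot$.
\end{enumerate}
The extra position $0$ is unmarked. If the last position is unmarked, put
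$\Phi(R)=\bot$. This respects \eqref{eq:invariant}.

Otherwise start from $0$ and the last position, and bisect, always keeping an
unmarked lower end and a marked upper end. The marks need not be monotone, but
this fixed procedure ends at a marked $j$ such that $j-1$ is unmarked. Let
$\Phi(R)$ be the first of
\begin{equation}\label{eq:three}
\Phi(R_{a(j)}),\qquad X_R(j),\qquad\Phi(Q_j)
\end{equation}
that belongs to $A$. One of them does: there is no hit before $j$, so (i) can
hold only if $j$ itself is a hit.

Finally we define a list $X_*$ of rank $c$. Read each coordinate of a position as
an integer in $[0,q)$, and take its $\lfloor\log q\rfloor$ lowest bits. The entry
consists of the first $N$ bits of their concatenation. Since $c\log q\ge40N$,
every word of $\Sigma^N$ occurs. Each bit depends on only $c$ digits, so
interpolation gives a presentation that can be evaluated efficiently.

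Apply the above definition to $X_*$ and this presentation, omitting (ii) and the
first term of \eqref{eq:three}. The last position is marked, since $A$ is
nonempty. We obtain a word $x_*\in A$ that depends only on the branching program,
$N$, $d$ and $\lambda$.

\begin{prop}\label{prop:search}
Under \eqref{eq:hyp}, a probabilistic algorithm that receives the branching
program, $N$, $d$ and $\lambda$ outputs $x_*$ with probability at least $2/3$, in
time $2^{O(\sqrt{N\lambda})}$. The constant in the exponent is absolute.
\end{prop}
\begin{proof}
We show how to compute $\Phi(R)$ from a circuit for $R$. We assume that each
reliable procedure meets its specification, and bound the error at the end. If
$D=6$, the whole of $R$ and $X_R$ can be written out efficiently.

Let $D\ge7$. Apply Lemma~\ref{lem:learnpatches} to the slices in order. Let $a_0$
be the first slice at which it fails, or $a_0=\infty$ if there is none. The value
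$a_0$ may depend on the random choices. In every case we hold circuits for the
patches of all earlier slices. If $a_0\ne\infty$, then $R_{a_0}$ is not clear, so
$X_R$ has a hit in slice $a_0$.

We decide whether a position $j$ is marked as follows.
\begin{enumerate}
\item If $a(j)>a_0$, then $j$ is marked by (i).
\item Otherwise compute $\Phi(R_{a(j)})$ recursively. If it is not $\bot$, then
$j$ is marked by (ii).
\item Otherwise \eqref{eq:invariant} and (F2) give circuits for the patches of
$R_{a(j)}$. We now hold the patches of all slices up to $a(j)$. Test the entries
at $q^{12}$ random positions up to $j$. If one is a hit, then $j$ is marked by
(i).
\item Otherwise we may assume that there are at most $q^{D-7}$ hits up to $j$,
since a larger set is missed with probability at most $\exp(-q^2)$. Build a
circuit for $Q_j$ by (F1) and Lemma~\ref{lem:syndrome}, and compute $\Phi(Q_j)$
recursively. If it is not $\bot$, then $j$ is marked by (iii).
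\item Otherwise \eqref{eq:invariant} and (F2) give circuits for the patches of
$Q_j$. Decide by Lemma~\ref{lem:patches} whether $Q_j$ vanishes on $V^{D-1}$. By
Lemma~\ref{lem:syndrome}, it does so exactly when (i) is false. Since (ii) and
(iii) are false, this decides whether $j$ is marked.
\end{enumerate}
The answer is correct whatever the value of $a_0$. The algorithm therefore
follows the bisection in the definition of $\Phi(R)$.

At the final position $j$ there is no earlier hit, so $a(j)\le a_0$. Compute the
first term of \eqref{eq:three} recursively. If it is $\bot$, obtain the patches
as in step 3, and then compute the other two terms. The list $X_*$ is treated in
the same way. Its presentation is directly available, so only the sampling and
steps 4 and 5 are needed.

We now bound the time. A circuit for a slice is no larger than the circuit for
its table. A circuit for $Q_j$ is built only from $\hat A$, fixed arithmetic, and
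circuits returned by Lemma~\ref{lem:learnpatches}. The size bound on the latter
does not depend on the circuits from which they were learned. Hence all recursive
calls receive circuits of size $q^{O(1)}$, with an exponent independent of the
depth. Apart from its recursive calls, each call takes time $q^{O(1)}$.

A bisection has $O(c\log q)=O(N)$ steps, and each step makes at most two
recursive calls. So each call makes at most $N^2$ others. The depth is less than
$c$, which gives at most $N^{2c}\le q$ calls in all. The total time is
$q^{O(1)}=2^{O(\sqrt{N\lambda})}$. By a union bound, the probability that some
procedure or sampling step goes wrong is at most $q^{O(1)}2^{-q}<1/3$.
\end{proof}

For suitable parameters, the same word can also be found by a slow deterministic
computation in little space.

\begin{prop}\label{prop:space}
Assume \eqref{eq:hyp}, with $\lambda=\Omega(N)$ and $\log S=O(\sqrt N)$. Given
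read-only access to the branching program, $x_*$ can be computed
deterministically in space $O(N)$.
\end{prop}
\begin{proof}
Here $c$ is bounded, and an element of $\F$ takes $O(N)$ bits. We follow the
definition of $x_*$, recomputing each value when it is needed. The recursion has
bounded depth. At each level, the patches, presentations, tables $Q_j$ and marks
are defined by a bounded number of nested sums, products and searches over sets
of size $2^{O(N)}$, and by linear algebra in bounded dimension. These operations
take space $O(N)$, as does a bisection.

It remains to evaluate $\hat A$. Its value is an entry of the $S$th power of the
weighted adjacency matrix of the program, with a loop at each sink. Repeated
squaring gives a uniform Boolean circuit of size $(SN)^{O(1)}$ and depth
$O(\log S\,(\log S+\log^2N))=O(N)$. Depth-first evaluation of this circuit takes
space $O(N)$ \citep{Borodin}.
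\end{proof}

\section{Immunity and Natural Proofs}

\subsection{Immunity of Probabilistic Loveland Sets}

Let $s(N)$ and $d(N)$ be integer functions between $\log N$ and $N$, computable
in time $N^{O(1)}$. Put
\[
\gamma(N)=\sqrt{N\,s(N)}+N^{2/3}d(N)^{1/3}.
\]
In Hugel's terminology, the next proposition is an immunity statement for partial
density. It says that a set decidable in small space cannot avoid the words of
low complexity at any large length where it is dense.

\begin{prop}\label{prop:immune}
Let $\Xi\in DSPACE(s)/\alpha$, where $\alpha(N)\le N$. For every large $N$ such
that $|\Xi\cap\Sigma^N|\ge2^{N-d(N)}$, the set $\Xi$ contains a word of length
$N$ that belongs to
\[
rKD\bigl[\alpha(N)+O(1),\,2^{O(\gamma(N))}\bigr].
\]
\end{prop}
\begin{proof}
Fix the advice for length $N$. The pairs formed by a time and a configuration of
the machine are the nodes of an acyclic branching program for $\Xi\cap\Sigma^N$.
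This program has size $S=2^{O(s(N))}$, and it can be built from the advice in
time $2^{O(s(N))}$. Let
\[
\lambda=\bigl\lceil\max\{\log S,(Nd(N)^2)^{1/3}\}\bigr\rceil.
\]
Then $\sqrt{N\lambda}=O(\gamma(N))$. If $\lambda\le N/49$, take the word $x_*$ of
Proposition~\ref{prop:search}. Otherwise $\gamma(N)=\Omega(N)$, and we can afford
to search for the first accepted word. In both cases, the program for $U$
consists of a fixed algorithm followed by the advice. It computes the whole word
and returns the requested bit.
\end{proof}

\subsection{Non-Existence of Natural Proofs below Exhaustive Search}

We keep the definitions of \citet{Hugel}. A property $\Gamma$ is a set of truth
tables. It is \emph{$\mathcal C$-natural for partial density $\delta$} if it has
an infinite subset $\Xi\in\mathcal C$ that contains at least $\delta(n)2^N$ words
of length $N=2^n$ for infinitely many $n$. We call these $n$ the \emph{dense
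lengths}. The property is \emph{useful against} $\mathcal D$ if no
$L\in\mathcal D$ satisfies $L_n\in\Gamma$ for infinitely many $n$.

Below, $N=2^n$, and $f$ and $g$ are integer functions such that
$g(n)\le f(n)<2^n$ and $g(n)\to\infty$. The property receives $f(n)-g(n)$ advice
bits on truth tables of length $N$. The target class receives $f(n)$ advice bits
on inputs of length $n$.

\begin{thm}\label{thm:main}
Let $s(N)$ and $d(N)$ be integer functions between $\log N$ and $N$, computable
in time $N^{O(1)}$, and let $\delta(n)\ge2^{-d(N)}$. Then no
$DSPACE(s(N))/(f-g)$-natural property for partial density $\delta$ is useful
against
\[
BPTIME\Bigl(2^{O\left(\sqrt{N s(N)}+N^{2/3}d(N)^{1/3}\right)}\Bigr)/f.
\]
More precisely, for each such property $\Gamma$, some language $L$ in this class
satisfies $L_n\in\Gamma$ at every large dense length.
\end{thm}
\begin{proof}
Let $\Xi\subseteq\Gamma$ witness naturalness. At every large dense length,
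Proposition~\ref{prop:immune} gives a word $x_n\in\Xi$ whose program runs in time
$2^{O(\gamma(N))}$ and has length at most $f(n)-g(n)+O(1)\le f(n)-1$. By
Lemma~\ref{lem:connection}, these words are characteristic words of a language in
the stated class.
\end{proof}

For $s(N)=O(N^{1/3})$ and $\delta(n)=N^{-O(1)}$, the time bound is
$2^{O(N^{2/3}\log^{1/3}N)}$. This covers, in particular, all properties in
logspace-uniform $NC$ with that density. If $\Xi$ uses no advice and all large
lengths are dense, the construction needs no advice for $L$ either.

For the next theorem we use the result of \citet{Williams} that
$DTIME(t)\subseteq DSPACE(\sqrt{t\log t})$ for multitape machines and every
$t(N)\ge N$.

\begin{thm}\label{thm:eps}
Let $\varepsilon>0$ and $\delta(n)=2^{-o(N)}$. For partial density $\delta$:
\begin{enumerate}
\item no $DSPACE(o(N))/(f-g)$-natural property, and no
$DTIME(o(N^2/\log N))/(f-g)$-natural property, is useful against
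$BPTIME(2^{\varepsilon N})/f$;
\item no $DSPACE(\sqrt N)/(f-g)$-natural property is useful against
\[
BPTIME(2^{\varepsilon N})/f\ \cap\ DSPACE(N)/f.
\]
\end{enumerate}
\end{thm}
\begin{proof}
The advice of the property is shorter than $N$, so the machine deciding $\Xi$
works on pairs of length $O(N)$. By Williams's theorem, the time bound in item 1
therefore implies space $o(N)$.

Fix a rational $\eta\in(0,1/8)$, and put $\lambda=\lceil\eta^2N\rceil$ and
$d=\lfloor\eta^3N\rfloor$. Build the branching program as in
Proposition~\ref{prop:immune}, cutting off the space at a constant fraction of
$N$ small enough that $\log S\le\lambda$. For large $N$ this cutoff does not
change the accepted set. Thus \eqref{eq:hyp} holds at every large dense length.
Proposition~\ref{prop:search} computes $x_*$ in time $2^{O(\eta N)}$, with an
absolute constant in the exponent. Choosing $\eta$ small enough and applying
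Lemma~\ref{lem:connection} proves item 1.

For item 2, keep $\lambda$ and $d$, and cut off the space at $O(\sqrt N)$ instead.
Then $\log S=O(\sqrt N)$, and each part of the branching program can be
recomputed from the advice in space $O(N)$. Proposition~\ref{prop:space} computes
the same word $x_*$ in space $O(N)$. So the same language lies in both classes.
The deterministic machine needs only the advice of $\Xi$ and one bit that
indicates the dense lengths.
\end{proof}

\begin{rem}\label{rem:compare}
Suppose also that $\delta\le1/2$. Hugel measures resources against the length $u$
of the pair formed by the advice and the input. His hypotheses then give the
target class time at least $2^{2^u-1}$ and space at least $2^u$, for large $u$.
The deterministic machine of item 2 uses space $O(N)$, and hence time $2^{O(N)}$.
A constant number of padding bits in its advice makes $2^u$ exceed any fixed
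multiple of $N$, and $g\to\infty$ leaves room for these bits. So our language
belongs to his class as well. For the properties of item 2, we obtain his
conclusion together with the probabilistic time bound $2^{\varepsilon N}$.
\end{rem}

\section{Conclusion}

For dense properties decidable in sublinear space, randomness removes the need
for exhaustive search at every dense length. The algorithm evaluates the
polynomial $\hat A$ outside the boolean cube. By the query lower bound of
\citet{GIPS}, no algorithm restricted to membership tests can match its running
time.

Two restrictions remain. The faster bound is probabilistic, and we do not know a
deterministic one. Also, the proof needs a polynomial for the property with
degree and evaluation time $2^{o(N)}$, and we do not know such a polynomial for
every property in $P$. The question of \citet{CLORS} therefore remains open for
general polynomial-time properties.

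\end{document}
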